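# From structural to global sufficiency: An inverse-Ackermann minimax rate for i.i.d. argument pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural evaluation of a debate asks whether a position answers the attacks that were actually raised. The criterion it stands in for, global sufficiency, also covers attacks that could have been raised. We determine the worst-case gap between the two when arguments are drawn i.i.d. from an arbitrary generator, compared by an arbitrary binary attack judge, and never discarded. No fixed pool size makes the gap small for all generators and judges, but a suitably randomized pool size does. With a budget of $N$ arguments, the optimal worst-case expected gap is $\Theta(2^{-\alpha(N)})$, where $\alpha$ is the inverse Ackermann function. The same rate governs the probability that one fresh argument changes some label under Dung's grounded semantics. The lower bound holds against every stopping rule. For the acceptance of a single claim, the rate is still $2^{-\Theta(\alpha(N))}$. The budget needed for error $\varepsilon$ therefore depends on $\varepsilon$ alone, but has no primitive recursive bound. The proofs rest on a removal lemma for nearly empty rectangles and a nested Ruzsa–Szemerédi construction.

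## 1 Introduction

Misra, Orvieto, Abebe and Cevher [1] evaluate debates through an explicit graph of pairwise attacks judged by a language model. Their operator GRASP targets *structural sufficiency*: every attack on an argument that appears in the graph must be answered in the graph. They introduce this notion as a restriction of *global sufficiency* [4], which also requires answers to objections that could be anticipated.

The restriction makes evaluation computable, but it is unclear how much it gives up. In the pool setting of [1], arguments are sampled independently from generators, and one more sample could overturn the verdict. Rebuttals face the same risk, as do the rebuttals that protect them. This is a statistical form of the regress of objections discussed in informal logic [5, 6].

Standard generalization bounds do not settle the matter. A position is chosen after the pool has been seen, there are exponentially many positions, and nothing limits the complexity of the judge. This leads to the following question.

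> **Research question.** Can a sampled debate guarantee that positions answering all explicit attacks also answer almost all unseen ones, whatever the generator and judge? If so, how many arguments does it need?

We show that it can, and we determine the optimal rate up to a constant factor.

**Contributions.** All results concern i.i.d. pools and binary attacks.

- We construct a random pool size of at most $N$, independent of the generator and judge, with expected error $O(2^{-\alpha(N)})$. The guarantee covers all structurally sufficient positions and all grounded labels at once (Theorem 3.1).
- We prove a matching lower bound against every rule for deciding when to stop sampling. An Ackermannian budget remains necessary if only one claim matters (Theorem 3.2).
- We identify two cases with polynomial rates: a single claim whose rebuttals need no defense, and a single claim in a balanced two-sided debate (Proposition 4.1).
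- We show that unnormalized GRASP scores have no analogous guarantee on their relative change (Proposition 4.2).

## 2 Argument Pools: A Sampling Model of Sufficiency

### 2.1 Background: Grounded Labellings

A *complete labelling* of a finite attack graph marks each argument IN, OUT or UNDEC, subject to three conditions.

- Every attacker of an IN argument is OUT.
- Every OUT argument has an IN attacker.
- Every UNDEC argument has an UNDEC attacker and no IN attacker.

There is a unique complete labelling whose IN and OUT sets are contained in those of every other one [2, 3]. It is the *grounded labelling*, and its IN arguments are *accepted*.

### 2.2 Universes and Pools

A *universe* consists of a finite set $X$ of possible arguments, an irreflexive attack relation $x\to y$, a probability distribution $\mu$ on $X$, and a claim $a\in X$. The distribution models the generator and the relation models the judge. No bound is placed on $|X|$.

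Draw $x_1,x_2,\dots$ independently from $\mu$. The *pool* at time $n$ is the set $P_n=\{a,x_1,\dots,x_n\}$ with the induced attacks. For $S\subseteq X$, let $S^+$ be the set of members of $X$ attacked by some member of $S$. Let $S^-$ be the set of those attacking some member of $S$.

### 2.3 The Sufficiency Gap

A *position* is a pair $(S,T)$ of subsets of $P_n$, where $S$ contains its assertions and $T$ its rebuttals. Its unanswered attackers are
$$Z(S,T)=S^-\setminus T^+ .$$
The position is *structurally sufficient* if $Z(S,T)\cap P_n=\emptyset$. We measure its failure of global sufficiency by $\mu(Z(S,T))$.

> **Error measures.**
>
> - The *sufficiency gap* $g_n$ is the maximum of $\mu(Z(S,T))$ over all structurally sufficient positions in $P_n$.
> - The *revision rate* $r_n$ is the mass of those $x$ whose addition to $P_n$ changes the grounded label of some member of $P_n$.
> - The *claim revision rate* $r_n^a\le r_n$ is the mass of those $x$ whose addition changes whether $a$ is accepted.

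### 2.4 Interpretation

The criterion of [1] is the case $S=\{a\}$, $T=P_n$. Taking $S=T$ requires the rebuttals to be defended as well, and covers all of Dung's admissible sets. A bound on $g_n$ therefore applies to any ranking or semantics used to select a structurally sufficient position.

No deterministic pool size gives a vanishing bound. Given $n$, take $n$ disjoint attacks $b_i\to c_i$ with $\mu$ uniform on their endpoints. Whenever $c_i$ has been drawn and $b_i$ has not, $c_i$ is accepted and $b_i$ overturns it. Hence both $\mathbb E g_n$ and $\mathbb E r_n$ are at least
$$\tfrac12\Big[\big(1-\tfrac1{2n}\big)^n-\big(1-\tfrac1n\big)^n\Big]\longrightarrow\tfrac12\big(e^{-1/2}-e^{-1}\big)>0.1 .$$
This universe is difficult at only one scale. The problem is to determine how many consecutive scales a single universe can spoil.

## 3 Generalization of Structural Sufficiency

Let $A_0(m)=m+1$ and $A_{i+1}(m)=A_i^{(m)}(m)$, where the superscript denotes iteration. Put $\mathrm{Ack}(d)=A_d(2)$ and $\alpha(N)=\min\{d:\mathrm{Ack}(d)\ge N\}$. The function $\mathrm{Ack}$ eventually exceeds every primitive recursive function.

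**Theorem 3.1.** *For every sufficiently large $d$ there is a distribution $\nu_d$ on $\{1,\dots,\mathrm{Ack}(d+6)\}$ with the following property. In every universe, if $n\sim\nu_d$ is independent of the draws, then*
$$\mathbb E[g_n+r_n]\le 27\cdot2^{-d}.$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every sufficiently large $d$:*

1. *In some universe, with probability at least $0.9$, we have $\min(g_n,r_n)\ge c\,2^{-d}$ simultaneously for all $0\le n\le\mathrm{Ack}(d)$. The bound on $g_n$ is witnessed by the position $(I,I)$, where $I$ is the set of accepted arguments.*
2. *In some universe, with probability at least $0.9$, we have $r_n^a\ge c\,3^{-d}$ simultaneously for all $0\le n\le\mathrm{Ack}(d)$.*

A *stopping rule with budget $N$* is any possibly randomized procedure that chooses a pool size $\tau\le N$. It may even inspect the universe and all $N$ draws.

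**Corollary 3.3.** *With infima over stopping rules with budget $N$ and suprema over universes,*
$$\inf\sup\mathbb E g_\tau=\Theta(2^{-\alpha(N)}),\qquad \inf\sup\mathbb E r_\tau=\Theta(2^{-\alpha(N)}),\qquad \inf\sup\mathbb E r^a_\tau=2^{-\Theta(\alpha(N))}.$$

*Proof.* Apply Theorem 3.1 with $d=\alpha(N)-7$ and Theorem 3.2 with $d=\alpha(N)$. ∎

Equivalently, an expected gap of $\varepsilon$ requires a budget of $\mathrm{Ack}(\log_2(1/\varepsilon)\pm O(1))$.

**Origin of the rate.** A large gap requires many arguments in the pool that each have their own private attacker. Such patterns can share arguments across many scales, at the cost of halving their mass. The sharing can be nested, and each level of nesting moves one step up the Ackermann hierarchy. Conversely, each such step costs almost two bits of an entropy potential that starts at $2\log_2(1/\varepsilon)$ or less. The proofs are in Appendix C.

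**Weighted judges.** Since $\nu_d$ does not depend on the judge, Theorem 3.1 applies to each thresholded relation $W_{xy}>t$ of a judge with weights in $[0,1]$ and zero diagonal. Score an argument by the measure of the thresholds $t\in[0,1]$ at which it is accepted. Integrating over $t$ shows that the largest score change caused by one fresh argument has expectation at most $27\cdot2^{-d}$.

## 4 Restricted Criteria and GRASP Scores

Two natural restrictions give much faster rates. Call a universe *two-sided* if $X$ splits into Pro and Con arguments and every attack joins opposite sides.

**Proposition 4.1.** *Let $n\ge1$.*

1. *In every universe, the probability that $(\{a\},P_n)$ is structurally sufficient and $x_{n+1}\in Z(\{a\},P_n)$ is at most $1/(n+1)$.*
2. *In a two-sided universe whose sides both have mass $1/2$, we have $\mathbb E r_n^a\le 1/(2\sqrt n)$.*

The Boolean criterion of [1] thus generalizes quickly for a fixed claim. Its numerical counterpart behaves differently. Let $W$ be the $0/1$ attack matrix of the pool. With attack coefficient $1$, as in the main experiments of [1], unnormalized GRASP scores solve
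$$s_j=\frac{1+\beta\sum_k (W^2)_{kj}s_k}{1+\sum_iW_{ij}s_i}.$$
The solution is unique on acyclic graphs.

**Proposition 4.2.** *For each $\beta>0$ there is $n_0$ such that, for every $N$, some acyclic two-sided universe has the following property. For each $n_0\le n\le N$, with probability at least $1/30$, the argument $x_{n+1}$ attacks the claim and multiplies its GRASP score by at least $1+\beta/5$.*

| Quantity | Universes | Worst-case error |
|---|---|---|
| One claim, undefended rebuttals | All | At most $1/(n+1)$ |
| Acceptance of one claim | Balanced two-sided | At most $1/(2\sqrt n)$ |
| Acceptance of one claim | All | $2^{-\Theta(\alpha(N))}$ |
| All positions, or all grounded labels | All | $\Theta(2^{-\alpha(N)})$ |
| Relative change of a GRASP score | Acyclic two-sided | No decay |

*Table 1: Sensitivity to one fresh argument, at pool size $n$ or under optimal stopping with budget $N$.*

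## 5 Conclusion and Discussion

In i.i.d. pools of suitably random size, structural sufficiency implies approximate global sufficiency without any assumption on the generator or the binary judge. The price of this generality is an Ackermannian budget. A guarantee of practical size must therefore restrict the universe, weaken the criterion, or go beyond deciding when to stop sampling. Proposition 4.1 illustrates the first two options.

**Limitations and Future Work.** The lower bounds use artificial universes and make no prediction about a particular language model. They do not cover procedures that discard arguments or generate them adaptively, as in multi-turn debate. Proposition 4.2 concerns scores and does not establish instability of ranks. For a single claim, the exact rate between $3^{-\alpha(N)}$ and $2^{-\alpha(N)}$ remains open.

## References

[1] D. Misra, A. Orvieto, R. Abebe, V. Cevher. GRASP: Deterministic argument ranking in interaction graphs. arXiv:2605.19141, 2026.

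[2] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

[3] M. Caminada. On the issue of reinstatement in argumentation. JELIA, 2006.

[4] H. Wachsmuth et al. Computational argumentation quality assessment in natural language. EACL, 2017.

[5] R. H. Johnson. *Manifest Rationality*. Erlbaum, 2000.

[6] T. Govier. *The Philosophy of Argument*. Vale Press, 1999.

[7] C. Cayrol, F. Dupin de Saint-Cyr, M.-C. Lagasquie-Schiex. Change in abstract argumentation frameworks: Adding an argument. *JAIR* 38, 2010.

[8] J.-G. Mailly, J. Rossit. Stability in abstract argumentation. arXiv:2012.12588, 2020.

[9] H. Li, N. Oren, T. Norman. Probabilistic argumentation frameworks. TAFA, 2011.

[10] T. Mossakowski, F. Neuhaus. Modular semantics and characteristics for bipolar weighted argumentation graphs. arXiv:1807.06685, 2018.

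[11] N. Potyka. Extending modular semantics for bipolar weighted argumentation. arXiv:1809.07133, 2018.

[12] G. Alfano, S. Greco, L. La Cava, F. Parisi, I. Trubitsyna. Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551, 2026.

[13] T. Lechner, V. Pathak, S. Sabato, R. Urner. Towards a theory of learnability via debate. arXiv:2611.17303, 2026.

[14] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

[15] J. Shawe-Taylor, P. Bartlett, R. Williamson, M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inf. Theory* 44, 1998.

[16] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

[17] J. Fox, H. Huang, B. Sudakov. On graphs decomposable into induced matchings of linear sizes. arXiv:1512.07852, 2015.

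[18] S. Behnezhad, A. Ghafari. Fully dynamic matching and ordered Ruzsa–Szemerédi graphs. arXiv:2404.06069, 2024.

[19] M. Kapralov. Better bounds for matchings in the streaming model. SODA, 2013.

[20] I. Tomon. Independent sets in degree-bounded graphs. arXiv:2611.41156, 2026.

[21] J. Hladký, I. Rocha. Independent sets, cliques, and colorings in graphons. arXiv:1712.07367, 2017.

[22] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[23] N. Alon, E. Fischer, M. Krivelevich, M. Szegedy. Efficient testing of large graphs. *Combinatorica* 20, 2000.

[24] J. Fox. A new proof of the graph removal lemma. *Ann. of Math.* 174, 2011.

[25] S. Argyros, S. Mercourakis, A. Tsarpalias. Convex unconditionality and summability of weakly null sequences. *Israel J. Math.* 107, 1998.

[26] N. Pippenger. On networks of noisy gates. FOCS, 1985.

# Appendix

## A Related Work

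**Sufficiency and changing frameworks.** Structural sufficiency and its contrast with global sufficiency come from [1]. Cayrol et al. [7] classify the effects of adding an argument. Mailly and Rossit [8] ask whether a status survives every expansion within a known argumentation universe. Probabilistic frameworks [9] evaluate acceptance under a given distribution on subgraphs. Our bounds concern a random expansion and are uniform over unknown universes.

**Gradual semantics and learning.** The convergence results in [1, 10, 11, 12] concern iteration on a fixed graph. Lechner et al. [13] study learning through debate with a given class of verifiers. We assume no such class. The symmetrization in Lemma C.4 is classical [14], including its use for data-dependent families [15].

**Induced matchings.** Graphs formed from many large induced matchings go back to [16]. Fox, Huang and Sudakov [17] analyze the threshold at which each matching covers half the vertices. One level of our packing is a variant of the hypercube and Kneser constructions presented there. Ordered versions appear in [18], together with a device for isolating one matching that resembles our selectors. Multi-stage constructions appear in [19], and unions of matchings at different scales in [20]. Our parity gadget uses redundancy in the spirit of noisy circuits [26].

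**Removal and compactness.** The closest qualitative antecedent of our removal lemma says that a weak* limit of asymptotically independent sets in a graphon has independent support (see [21, Lemma 4]). We also borrow fingerprints from [22], the search for a good scale from [23], entropy as a potential from [24], and repeated averages from [25].

**Positioning.** To our knowledge, neither the distribution-free guarantee nor its rate was previously known. The main new steps are the two-bit merging inequality (Lemma C.7) and the packing along an Ackermann tree (Lemma C.10).

## B Impact Statement

Our guarantees are relative to the generator. An objection that it almost never produces has almost no weight, however important that objection may be. A small sufficiency gap is therefore no evidence that a position is true or that all viewpoints have been heard.

## C Proofs

### C.1 Preliminaries

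We write $\log$ for the base-2 logarithm. Throughout, $d$ exceeds an absolute constant, $\epsilon=2^{-d}$ and $k_0=4^d$. For $B,C\subseteq X$, let
$$e(B,C)=\sum_{x\in B,\ y\in C,\ x\to y}\mu(x)\mu(y).$$
For $m\ge1$, the value $A_i(m)$ is nondecreasing in both $i$ and $m$. Also $\mathrm{Ack}(i+1)=A_i(\mathrm{Ack}(i))$.

**Definition C.1 (Empty rectangles).** An *empty rectangle* in $P\subseteq X$ is a pair $(U,V)$ of subsets of $P$ with no attack from $U$ to $V$. Let $\Lambda(P)$ be the number of inclusion-maximal ones, and put
$$h_n=\tfrac1n\,\mathbb E\log\Lambda(P_{2n}).$$

A pair is a maximal empty rectangle exactly when $V=P\setminus U^+$ and $U=P\setminus V^-$. For any $T\subseteq P$, the set $V=P\setminus T^+$ gives such a pair together with $U=P\setminus V^-\supseteq T$. Thus $\Lambda(P)$ is the number of sets $T^+\cap P$ with $T\subseteq P$. By symmetry, it is also the number of sets $S^-\cap P$ with $S\subseteq P$. In particular, $\Lambda$ is monotone and $\Lambda(P)\le2^{|P|}$.

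**Definition C.2 (Clean scales).** An integer $k\ge k_0$ is *clean* if, whenever $e(B,C)\le1/k$, there are $B'\subseteq B$ and $C'\subseteq C$ with
$$\mu(B')+\mu(C')\le\epsilon,\qquad e(B\setminus B',C\setminus C')\le2^{-k^2}.$$

**Definition C.3 (Witnesses).** A *$(k,K)$-witness* is a probability distribution $\pi$ on attacking pairs such that:

- both marginals $\pi^1,\pi^2$ are at most $\mu/\epsilon$ pointwise;
- $\pi\le K\,\mu\otimes\mu$ pointwise;
- some $B,C\subseteq X$ satisfy $e(B,C)\le1/k$ and $\pi(B\times C)\ge1-1/k$.

Its *potential* is $\Phi(\pi)=\mathrm{KL}(\pi^1\|\mu)+\mathrm{KL}(\pi^2\|\mu)$. The first condition gives $0\le\Phi(\pi)\le2d$.

### C.2 The Upper Bound

**Approach.** We first bound both errors by $h_n$ and show that clean scales make $h_n$ small. Every unclean scale gives a witness. Many witnesses at separated scales can be merged into one whose potential is smaller by almost $2$. At most $d$ rounds of merging are possible, so a suitably random scale is usually clean.

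#### C.2.1 From clean scales to small error

**Lemma C.4.** *For $n\ge1$, we have $\mathbb E[g_n+r_n]\le8h_n+6/n$.*

*Proof.* **The gap.** Consider the at most $\Lambda(P_{2n})^2$ sets $Z(S,T)\cap P_{2n}$ with $S,T\subseteq P_{2n}$. Among those containing none of $x_1,\dots,x_n$, let $Y$ be the largest number of indices $i\in(n,2n]$ with $x_i$ in the set. Applying this to a position attaining $g_n$, chosen from $P_n$ alone, gives $n\,\mathbb Eg_n\le\mathbb EY$.

Swap $x_i$ with $x_{n+i}$ independently with probability $1/2$ for each $i$. This preserves the joint law and the family of sets. If a set contains $t$ of the indexed draws, they all land in the second half with probability at most $2^{-t}$. Averaging over the swaps therefore bounds $Y$ by
$$\sum_{t\ge1}\min\{1,\Lambda(P_{2n})^22^{-t}\}\le2\log\Lambda(P_{2n})+2 .$$
Hence $\mathbb Eg_n\le2h_n+2/n$.

**The revision rate.** Let $x=x_{n+1}$. We may assume $x\notin P_n$, since otherwise nothing changes. Let $L$ and $L'$ be the grounded labellings of $P_n$ and $P_{n+1}$. Suppose that $L$ extends to a complete labelling of $P_{n+1}$ and that $L'$ restricts to a complete labelling of $P_n$. Minimality, applied in both directions, then gives $L'|_{P_n}=L$. We bound the probability that either supposition fails.

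Let $I$ and $U$ be the IN and UNDEC sets of $L$. Label $x$ OUT if $x\in I^+$, IN if $x\notin(I\cup U)^+$, and UNDEC otherwise. This extension is complete unless
$$x\in Z(I,I)\cup Z(U,I\cup U).$$
Both positions are structurally sufficient because $L$ is complete. So extension fails with probability at most $2\,\mathbb Eg_n$.

Call a member of $P_{n+1}$ *critical* if, under $L'$, it is the only IN attacker of some OUT argument or the only UNDEC attacker of some UNDEC argument. Restriction can fail only if $x$ is critical.

Each critical argument has a target attacked by no other critical argument of the same kind. Distinct subsets $T$ of the critical arguments of one kind therefore have distinct sets $T^+\cap P_{n+1}$. Thus at most $2\log\Lambda(P_{n+1})$ arguments are critical. By exchangeability, $x_{n+1}$ is new and critical with probability at most
$$\frac{2\,\mathbb E\log\Lambda(P_{n+1})}{n+1}\le2h_n .$$
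Hence $\mathbb Er_n\le2\,\mathbb Eg_n+2h_n$, and the lemma follows. ∎

**Lemma C.5.** *If $k$ is clean and $n=k^4$, then $h_n\le3\epsilon$.*

*Proof.* Put $x_0=a$. For $F\subseteq\{0,\dots,2n\}$ with $|F|\le k$, define
$$C_F=X\setminus\{x_i:i\in F\}^+,\qquad B_F=\{x:\mu(\{x\}^+\cap C_F)\le1/k\}.$$
Then $e(B_F,C_F)\le1/k$, and there are $2^{O(k\log k)}$ choices of $F$.

Every empty rectangle $(U,V)$ in $P_{2n}$ lies in some $(B_F,C_F)$. To see this, start with $F=\emptyset$. While $U\not\subseteq B_F$, add the index of a member of $U\setminus B_F$. Each step removes mass greater than $1/k$ from $C_F$ and preserves $V\subseteq C_F$. The process therefore ends within $k$ steps.

Choose sets $B_F',C_F'$ as in Definition C.2, as functions of $(B_F,C_F)$. Fix $F$ and condition on the draws it indexes. The remaining draws are i.i.d., which gives two bounds.

- By Hoeffding's inequality, their number in $B_F'$ plus their number in $C_F'$ exceeds $2\epsilon n+n/k$ with probability at most $e^{-k^2/4}$.
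- One of them in $B_F\setminus B_F'$ attacks another in $C_F\setminus C_F'$ with probability at most $4n^22^{-k^2}$.

With probability at least $1-1/k$, neither event occurs for any $F$. In that case, the bipartite graph of attacks between disjoint copies of $B_F\cap P_{2n}$ and $C_F\cap P_{2n}$ has a vertex cover of size at most $2\epsilon n+n/k+2(k+1)$.

A maximal empty rectangle inside $(B_F,C_F)$ is a maximal independent set of this graph, so it is determined by its intersection with the cover. Summing over $F$ gives
$$\log\Lambda(P_{2n})\le2\epsilon n+n/k+O(k\log k).$$
On the exceptional event, $\log\Lambda(P_{2n})\le2n+1$. Thus $h_n\le2\epsilon+O(1/k)\le3\epsilon$, since $1/k\le\epsilon^2$. ∎

#### C.2.2 Merging witnesses

**Lemma C.6.** *If $k\ge k_0$ is not clean, there is a $(k,2^{k^2})$-witness.*

*Proof.* Take $B,C$ violating Definition C.2, and form a network on disjoint copies of them. Join the source to $x\in B$ with capacity $\mu(x)/\epsilon$, and join $y\in C$ to the sink with capacity $\mu(y)/\epsilon$. Give each attack from $x\in B$ to $y\in C$ capacity $2^{k^2}\mu(x)\mu(y)$.

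Every cut has capacity
$$\frac{\mu(B')+\mu(C')}{\epsilon}+2^{k^2}e(B\setminus B',C\setminus C')>1$$
for some $B'\subseteq B$ and $C'\subseteq C$. By the max-flow min-cut theorem, there is a flow of value $1$. Its values on the attack edges form the witness. ∎

**Lemma C.7 (Merging).** *Let $k\ge k_0$ and $M=2^{k^{17}}$. For $1\le t\le M$, let $\pi_t$ be a $(k_t,K_t)$-witness. Suppose $k_t\ge M$ for all $t$, and $k_u\ge kK_t$ whenever $t<u$. Then there is a $(k,\max_tK_t)$-witness $\pi$ with*
$$\Phi(\pi)\le\max_t\Phi(\pi_t)-2+12/k .$$

*Proof.* Let $(B_t,C_t)$ be the rectangle of $\pi_t$, and put $\rho=k^{16}$.

**Step 1: Making all cross densities small.** Define $\delta_t(x)=\mu(\{x\}^+\cap C_t)$. Draw $y_1,\dots,y_\rho$ independently from $\mu$, and let $\hat\delta_t(x)$ be the fraction of them in $\{x\}^+\cap C_t$. The variance bound for a sample mean gives
$$\mathbb E\|\hat\delta_t-\delta_t\|_{L^1(\mu)}\le\tfrac12k^{-8}.$$
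By Markov's inequality, some sample has error at most $k^{-8}$ for at least $M/2$ indices.

The function $\hat\delta_t$ is determined by the set $\{i:y_i\in C_t\}$. Since $M/2\ge2^{2\rho}$, we can keep $2^\rho$ of these indices with the same $\hat\delta_t$. For any two kept indices,
$$e(B_t,C_u)\le e(B_t,C_t)+\|\delta_u-\delta_t\|_{L^1(\mu)}\le1/M+2k^{-8}\le k^{-7}.\tag{1}$$

**Step 2: Choosing the indices to average.** Let $p_t,p_t'$ be the marginal densities of $\pi_t$ with respect to $\mu$. In $L^2(\mu)\oplus L^2(\mu)$, put $v_t=(p_t,p'_t)$ and $w_t=(\mathbf 1_{B_t},\mathbf 1_{C_t})$. For $t<u$,
$$\langle v_t,w_u\rangle=\pi_t(B_u\times X)+\pi_t(X\times C_u)\le1+\pi_t(B_u\times C_u)\le1+\frac{K_t}{k_u}\le1+\frac1k .\tag{2}$$

The vectors $z_t=(v_t,w_t)$ satisfy $\|z_t\|^2\le2/\epsilon+2\le4k$. Write $z_J,v_J,w_J$ for averages over an index set $J$. List the kept indices in increasing order and choose one uniformly. The averages $z_J$ over the dyadic intervals containing it form a martingale with $\rho$ orthogonal increments. Hence some dyadic interval $J$, with first half $J'$ and second half $J''$, satisfies
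$$\|z_{J'}-z_J\|^2=\|z_{J''}-z_J\|^2\le4k/\rho .$$
Cauchy–Schwarz and (2) now give
$$\langle v_J,w_J\rangle\le\langle v_{J'},w_{J''}\rangle+8k/\sqrt\rho\le1+2/k.\tag{3}$$
Let $\pi$, $f$ and $f'$ be the averages over $t\in J$ of $\pi_t$, $\mathbf 1_{B_t}$ and $\mathbf 1_{C_t}$, respectively.

**Step 3: The average is a witness.** The first two conditions of Definition C.3 are preserved by averaging. For the third, take $B=\{f\ge k^{-3}\}$ and $C=\{f'\ge k^{-3}\}$. By (1),
$$e(B,C)\le\frac{k^6}{|J|^2}\sum_{t,u\in J}e(B_t,C_u)\le\frac1k .$$
Moreover, $\pi_t^1(X\setminus B)\le1/M+\mu(B_t\setminus B)/\epsilon$. Averaging gives
$$\pi^1(X\setminus B)\le\frac1M+\frac1\epsilon\int_{X\setminus B}f\,d\mu\le\frac1M+\frac1{k^2}\le\frac1{2k}.$$
The same holds for $\pi^2(X\setminus C)$, so $\pi(B\times C)\ge1-1/k$.

**Step 4: The potential drops.** Choose $t\in J$ uniformly and then $(x,y)\sim\pi_t$. The chain rule for relative entropy gives
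$$\frac1{|J|}\sum_{t\in J}\Phi(\pi_t)-\Phi(\pi)=\mathrm I(t;x)+\mathrm I(t;y),$$
where $\mathrm I$ is mutual information. Compare the conditional law of $t$ given $x$ with the distribution
$$Q(t\mid x)=\frac{\mathbf 1_{B_t}(x)+1/k}{|J|\,(f(x)+1/k)}.$$
Nonnegativity of relative entropy and $\Pr(x\notin B_t)\le1/M$ yield
$$\mathrm I(t;x)\ge\mathbb E\log\big(|J|\,Q(t\mid x)\big)\ge-\frac{\log k}M-\mathbb E\log\big(f(x)+1/k\big).$$
The same bound holds for $y$ and $f'$. Since $\mathbb Ef(x)+\mathbb Ef'(y)=\langle v_J,w_J\rangle$, concavity of the logarithm and (3) give
$$\mathrm I(t;x)+\mathrm I(t;y)\ge-\frac{2\log k}M-2\log\frac{1+4/k}2\ge2-\frac{12}k .\qquad∎$$

#### C.2.3 A random scale is clean

**Lemma C.8 (Removal at a random scale).** *There is a distribution on the integers $k\ge k_0$ with $k^4\le\mathrm{Ack}(d+6)$ such that, in every universe, $k$ is clean with probability at least $1-\epsilon$.*

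*Proof.* Put $m(k)=k2^{k^{17}}$ and $F_i(k)=A_{i+3}(3m(k))$. For $x\ge k_0$, both $3m(x)$ and $x^4$ are at most $A_3(x)$.

For every $k\ge k_0$, we construct distributions $\nu_{i,k}$ on $[k,F_i(k)]$, independent of the universe, with this property:

> If the unclean scales have $\nu_{i,k}$-mass greater than $i/k_0$, then some $(k,F_i(k))$-witness has potential at most $2d-i(2-12/k_0)$.

For $i=0$, take the point mass at $k$ and apply Lemma C.6.

For the inductive step, put $m=m(k)$, $k_1=m$ and $k_{t+1}=kF_i(k_t)$. Define
$$\nu_{i+1,k}=\frac1m\sum_{t=1}^m\nu_{i,k_t}.$$
Since $k_{t+1}\le F_i(k_t)^2\le A_{i+3}^{(3)}(k_t)$, all the numbers $F_i(k_t)$ with $t\le m$ are at most
$$k_{m+1}\le A_{i+3}^{(3m)}(3m)=F_{i+1}(k).$$
This proves the bound on the support.

Suppose the unclean scales have mass greater than $(i+1)/k_0$. Then their $\nu_{i,k_t}$-mass exceeds $i/k_0$ for at least $m/k_0\ge2^{k^{17}}$ values of $t$. Each such $t$ supplies a $(k_t,F_i(k_t))$-witness. These witnesses satisfy the separation conditions of Lemma C.7, and merging them completes the induction.

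Now take $i=d+1$ and $k=k_0$. The promised potential is at most $-2+12(d+1)/k_0<0$, which is impossible. The unclean scales therefore have mass at most $(d+1)/k_0\le\epsilon$. Finally, using $k_0\le\mathrm{Ack}(d+5)$,
$$F_{d+1}(k_0)^4\le A_{d+4}^{(3)}(k_0)\le A_{d+5}(k_0)\le\mathrm{Ack}(d+6).\qquad∎$$

#### C.2.4 Proof of Theorem 3.1

Draw $k$ as in Lemma C.8 and set $n=k^4$. If $k$ is clean, Lemmas C.4 and C.5 bound the expectation of $g_n+r_n$ by $24\epsilon+6/n\le25\epsilon$. The unclean scales have probability at most $\epsilon$, and $g_n+r_n\le2$ always. The total is at most $27\epsilon$. ∎

### C.3 The Lower Bound

**Approach.** For each $j$ we build a gadget that is unstable when $n\approx2^j$. We pack Ackermann-many gadgets into one universe by letting them share arguments. Additional arguments act as a clock that defeats everything outside the gadget for the current scale.

Take $q=2$ for part 1 of Theorem 3.2 and $q=3$ for part 2. Let $\theta$ be the largest power of two with $\theta\le q^{-d-2}/1300$. Put
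$$j_0=\log(256/\theta),\qquad j_1=64d,\qquad j_2=8dA_d(8).$$
For large $d$, we have $j_0<j_1/2$. All $o(1)$ terms in this subsection refer to $d\to\infty$.

#### C.3.1 Gadgets

A gadget is an acyclic graph of *types* with prescribed masses. It is realized by disjoint sets of arguments with those masses. An edge between two types means that every member of the first attacks every member of the second. A type is *present* if the pool contains one of its members. It is *on* if it is present and no type attacking it is on.

For $j_0\le j<j_2$, define $H\ge8$ by $2^H=\theta2^j$. Gadget $j$ has $2^H$ *input* types, each of mass $2^{-j}/100$. Its other types are *gates*, and a gate of height $h$ has mass $40h2^{-j}$.

**The case $q=2$.** Each input attacks its own gate of height $1$.

**The case $q=3$.** The inputs are the leaves of a complete binary tree, and a leaf is its own output. A node of height $h\ge1$ has four gates of height $h$. If its children have outputs $x$ and $y$, the attacks are
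$$x,y\to v_1,\qquad x,v_1\to v_2,\qquad y,v_1\to v_3,\qquad v_2,v_3\to v_4 .$$
The node's output is $v_4$. If all four gates are present, $v_4$ is on exactly when $x$ and $y$ are both on or both off. The output of the root attacks the claim $a$.

Each gadget has total mass at most $\theta\big(1/100+160\sum_hh2^{-h}\big)\le321\theta$. Its types have a proper $q$-colouring. For $q=3$, use colour $0$ for outputs, colour $1$ for $v_1$, and colour $2$ for $v_2$ and $v_3$.

The gates *above* an input are its own gate if $q=2$, and all gates of its ancestors if $q=3$. An input is *live* if it is absent from $P_{2^{j+1}}$ and all gates above it are present in $P_{2^{j-2}}$.

**Lemma C.9.** *With probability at least $1-2^{-H}$, at least half the inputs of gadget $j$ are live.*

*Proof.* Let $\xi_1$ be the fraction of inputs present at time $2^{j+1}$. Let $\xi_2$ be the sum, over gates absent at time $2^{j-2}$, of the fraction of inputs below the gate. The fraction of inputs that are not live is at most $\xi_1+\xi_2$.

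An input contributes with probability at most $1/50$, and a gate of height $h$ with probability at most $e^{-10h}$. Thus
$$\mathbb E(\xi_1+\xi_2)\le\tfrac1{50}+4\sum_he^{-10h}\le\tfrac1{10}.$$
Absence indicators of disjoint types at a common time are negatively correlated, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. So are presence indicators. Hence
$$\operatorname{Var}(\xi_1+\xi_2)\le2\Big(\frac{2^{-H}}{50}+4\sum_h2^{h-H}e^{-10h}\Big)\le\frac{2^{-H}}{10}.$$
Chebyshev's inequality finishes the proof. ∎

#### C.3.2 Packing along an Ackermann tree

**Lemma C.10 (Packing).** *The gadgets $j_0\le j<j_2$ can be realized on possibly overlapping sets $Y_j$ inside a finite set of total mass $1/2+o(1)$. The only attacks within $Y_j\cup\{a\}$ are those of gadget $j$. The attackers of $a$ have total mass $o(1)$.*

*Proof.* **Private arguments.** An argument is *private* if only one gadget may use it. Realize every gadget with $j<j_1$ privately. This uses mass at most $321\theta j_1=o(1)$.

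For $j\ge j_1$, we have $H\ge\lceil j/2\rceil$. Cut the gadget into $2^{\lceil j/2\rceil}$ pieces of equal mass with no attacks between pieces. For $q=2$, divide the matching evenly. For $q=3$, use the subtrees rooted at depth $\lceil j/2\rceil$ and realize the remaining top part privately. The top parts have total mass $\sum_{j\ge j_1}O(j2^{-j/2})=o(1)$. In particular, all attackers of $a$ are private.

**The tree.** Let $\mathcal T_0(m)$ be a single leaf labelled $m$. Let $\mathcal T_{i+1}(m)$ have a root with the $m$ subtrees
$$\mathcal T_i\big(A_i^{(t)}(m)\big),\qquad 0\le t<m .$$
By induction, $\mathcal T_i(m)$ has all its leaves at depth $i$, labelled $m,\dots,A_i(m)-1$. Every proper ancestor of leaf $\ell$ has at most $\ell$ children.

Take $\mathcal T_d(8)$ and give each leaf $\ell$ a further $8d$ children, labelled $8d\ell,\dots,8d\ell+8d-1$. The new leaves are exactly the indices $j_1\le j<j_2$.

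The *path* of leaf $j$ consists of its $d+1$ non-root ancestors, including itself. Let $s_j$ be the number of siblings of nodes on this path. If $j$ is a child of $\ell$, then
$$s_j\le d\ell+8d\le2d\ell\le j/4 .$$
Hence $q^{s_j}\le2^{j/2}$.

**Shared arguments.** A shared argument consists of a colour $\kappa\in\mathbb Z_q$, a label $\sigma(v)\in\mathbb Z_q$ for each non-root tree node $v$, and a point of $[0,1]$. Give these arguments the uniform measure of total mass $1/2$.

A shared argument is *active at $j$* if $\sigma(v)=\kappa$ for every $v$ on the path of $j$. Its *key at $j$* is the restriction of $\sigma$ to the $s_j$ siblings. The essential property is:

> Two arguments of different colours with the same key at $j$ cannot both be active at any leaf $j'\ne j$.

Indeed, the path of $j'$ passes through one of those siblings. The two arguments have the same label there, and it cannot equal both of their colours.

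Distribute the pieces of gadget $j$ as evenly as possible among its $q^{s_j}$ keys. There are at least as many pieces as keys, so each key receives mass at most $642\theta q^{-s_j}$. The arguments active at $j$ with a given key and colour have mass
$$\tfrac12q^{-d-2-s_j}\ge650\,\theta q^{-s_j}.$$
We can therefore realize the types by disjoint sets of active arguments with the assigned keys and colours.

Consider any attack of gadget $j$. Either it has a private endpoint, or it joins shared arguments of different colours with the same key at $j$. In both cases it does not lie within $Y_{j'}\cup\{a\}$ for any $j'\ne j$. Only finitely many sets were used, so merging points that belong to exactly the same sets makes the construction finite. ∎

#### C.3.3 The clock

For each $j_0\le j<j_2$ and $1\le i\le j^6$, add a *selector* $z_{j,i}$ of mass $j^{-8}$ and an unattacked argument $u_{j,i}$ of mass $2^{-j}\ln(j^6)$. The argument $u_{j,i}$ attacks $z_{j,i}$. The selector $z_{j,i}$ attacks all selectors with a larger first index and all gadget arguments outside $Y_j$.

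Let $\tau_j$ be the first time at which all the $u_{j,i}$ are present.

**Lemma C.11.** *With probability $1-o(1)$, for every $j$, all the $z_{j,i}$ are present at time $2^{j-2}$, and $2^{j-1}<\tau_j\le2^{j+1}$.*

*Proof.* By union bounds, some selector is late with probability at most $j^6\exp(-2^{j-2}j^{-8})$, and $\Pr(\tau_j>2^{j+1})\le j^{-6}$.

At time $2^{j-1}$, each $u_{j,i}$ is absent with probability at least $j^{-4}$, since $j\ge j_0$ is large. The number absent thus has mean at least $j^2$, and its variance is at most its mean by negative correlation. It is zero with probability at most $j^{-2}$. Summing the three bounds over $j\ge j_0$ gives $o(1)$. ∎

#### C.3.4 Proof of Theorem 3.2

To handle small pools, add three arguments $z_*,u_*,b_*$ with masses $1/4$, $2^{-j_0}/100$ and $2^{-j_0}/10^4$, respectively. Their attacks are as follows:

- $b_*$ attacks $a$;
- $z_*$ attacks every other attacker of $a$;
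- $u_*$ attacks $z_*$ and $b_*$.

The mass used so far is $3/4+o(1)$. Give $a$ mass zero and assign the remainder to an isolated argument.

We require the following events:

- The conclusion of Lemma C.9 holds for every $j$. This fails with probability at most $\sum_{H\ge8}2^{-H}<0.01$.
- The conclusion of Lemma C.11 holds. This fails with probability $o(1)$.
- The argument $u_*$ is first drawn after time $2^{j_0}$ and before $b_*$. This fails with probability at most $0.02$.
- The argument $z_*$ is drawn before any attacker of $a$. This fails with probability $o(1)$.

All of them hold with probability at least $0.9$. Assume they do, fix $n\le\mathrm{Ack}(d)$, and let $I$ be the set of accepted arguments in $P_n$.

**Case 1: $u_*\notin P_n$.** Then $b_*\notin P_n$. If the pool contains an attacker of $a$, it also contains the unattacked argument $z_*$, which defeats that attacker. So $a$ is accepted.

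No member of the pool attacks $b_*$. Thus $b_*\in Z(I,I)$, and adding it makes $a$ OUT. All three error measures are at least $\mu(b_*)=\Omega(\theta)$.

**Case 2: $u_*\in P_n$.** Then $n>2^{j_0}$, and $z_*$ and $b_*$ are OUT if present. Let $j$ be least with $\tau_j>n$. It exists because $\mathrm{Ack}(d)\le2^{j_2-2}<\tau_{j_2-1}$. Lemma C.11 and the minimality of $j$ give $2^{j-2}\le n\le2^{j+1}$.

All selectors with first index below $j$ are OUT. Some $z_{j,i}$ is present while $u_{j,i}$ is absent, so this selector is IN. It defeats all later selectors and all gadget arguments outside $Y_j$. Consequently, every pool argument outside $Y_j$ that attacks $Y_j\cup\{a\}$ is OUT.

By Lemma C.10 and induction along the gadget, a pool member of $Y_j$ is IN if its type is on, and OUT otherwise. The same description holds after adding a member of any input type.

Let $x$ belong to a live input of gadget $j$. Such arguments have total mass at least $\theta/200$, and none is attacked by $I$.

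- If $q=2$, the gate above $x$ is on. So $x\in Z(I,I)$, and adding $x$ turns that gate off. Hence $g_n,r_n\ge\theta/200$.
- If $q=3$, adding $x$ turns its input type on. At each ancestor, all four gates are present and the other child's output is unchanged, so the output flips. The root output therefore flips, and so does the acceptance of $a$. Hence $r_n^a\ge\theta/200$.

Since $\theta\ge q^{-d-2}/2600$, both parts follow. ∎

### C.4 Proofs for Section 4

*Proof of Proposition 4.1.* For part 1, let $Q_i$ be the pool formed from $a$ and $x_1,\dots,x_{n+1}$ with the $i$th draw omitted. Let $E_i$ be the event that $(\{a\},Q_i)$ is structurally sufficient in $Q_i$ and $x_i\in Z(\{a\},Q_i)$. If $E_i$ holds, then $x_i$ is an unattacked attacker of $a$ in every $Q_j$ with $j\ne i$. The $n+1$ events are thus disjoint. They are equally likely, which gives the bound.

For part 2, assume without loss of generality that $a$ is Pro. The accepted Pro arguments of a pool $P$ form the least fixed point of
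$$S\mapsto\{x\in P:\ x\text{ is Pro and }\{x\}^-\cap P\subseteq S^+\}.$$
This set can only grow when a Pro argument is added, and can only shrink when a Con argument is added. Let $\phi(i,j)$ be the probability that $a$ is accepted given $i$ Pro draws and $j$ Con draws. Monotonicity gives
$$\mathbb Er_n^a=\sum_{i=0}^n\binom ni2^{-n-1}\big[\phi(i+1,n-i)-\phi(i,n+1-i)\big].$$
The brackets are nonnegative and telescope to at most $1$. The bound follows from $\binom ni2^{-n}\le1/\sqrt n$. ∎

*Proof of Proposition 4.2.* Give each argument a uniform location in $[0,1]$. It is Pro if the location is below $1/3$, and otherwise a fair coin decides its side. Each argument attacks all later arguments of the other side. The claim is Pro and comes last. Rounding locations to a fine enough grid makes the universe finite, and creates a tie among the first $N+1$ draws with probability at most $10^{-3}$.

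Scan the pool in order. Let $U$ and $V$ be the total Pro and Con scores so far, and let $Y$ be the numerator of the next Pro score. Initially $(U,V,Y)=(0,0,1)$. A Pro argument adds $Y/(1+V)$ to $U$, and a Con argument adds $\beta U$ to $Y$. The claim's score is the final value of $Y/(1+V)$.

While $V\le1$, each consecutive Con–Pro pair multiplies $U$ by at least $1+\beta/2$. Under the same condition, a Con argument at the $t$th coin has score at most $(1+\beta t)/U$.

By the law of large numbers, there is a constant $L$ such that the following hold with probability at least $1-10^{-3}-o(1)$ as $n\to\infty$:

- each of the first two thirds of $[0,1]$ contains at least $n/4$ draws;
- for every $t$, the first $t$ coins contain at least $t/8-L$ Con–Pro pairs.

For large $n$, induction on $t$ then shows that $V\le1$ throughout and that a Con score at coin $t$ is at most $Ce^{-\gamma t}/n$. Here $C,\gamma>0$ depend only on $\beta$. The same bounds hold, with a larger $C$, after one Con argument is inserted between two consecutive Pro arguments.

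With probability $1/24-o(1)$, the draw $x_{n+1}$ is such an insertion at a location above $2/3$. Both with and without it, $V$ subsequently changes by only $e^{-\Omega(n)}$. Freezing $\kappa=1/(1+V)\in[1/2,1]$ at the insertion point therefore changes each final score by a factor $1+o(1)$. With $\kappa$ frozen, the updates of $(U,Y)$ are linear with nonnegative coefficients.

The preceding argument is Pro, so $U\ge\kappa Y$ at the insertion point. The insertion multiplies $Y$ by at least $1+\beta/2$. After the next Pro argument, $U$ has been multiplied by
$$1+\frac{\kappa\beta U}{U+\kappa Y}\ge1+\frac\beta4$$
relative to the run without the insertion. By linearity, a factor of at least $1+\beta/4$ persists in both coordinates. For large $n$, the claim's score is therefore multiplied by at least $1+\beta/5$, with probability at least $1/24-0.002-o(1)\ge1/30$. ∎
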